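# Equivalence Between Computational–Statistical Gaps in Learning and Cryptography for Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Cojocaru and Lewis proved that mixed quantum states are hard to learn on average exactly when inefficiently verifiable one-way state generators (IV-OWSGs) exist. Batra and Jain proved that these generators are equivalent to EFI pairs. Both results start from a problem on which efficient algorithms almost always fail, even with many copies.

We show that a much milder kind of hardness suffices, for adversaries with quantum advice. IV-OWSGs and EFI pairs exist if and only if, for some class of states and some number of copies, efficient learners fall short of the optimal success probability by a constant, or even by $(\log\lambda)^{-1/3}$. The number of copies may be one, and the class may be exponentially large. This holds for exact identification. It also holds for approximate learning, with a loss in accuracy that depends only on the size of the gap. Extending the result to inverse-polynomial gaps would base EFI pairs on the average-case hardness of PSPACE.

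## 1 Introduction

In classical complexity theory, the absence of cryptography is a powerful resource for learning. If one-way functions do not exist, efficient algorithms can sample from Bayesian posteriors, and many average-case learning problems become easy [IL90, HN23].

Quantum counterparts of this connection are more recent. For pure states, average-case hardness of learning (AHL) is equivalent to the existence of one-way state generators [HH24, FGSY25]. Cojocaru and Lewis [CL26] settled the mixed case by proving that AHL is equivalent to IV-OWSGs. They relate AHL to EFI pairs with an exponential loss, through [MMWY24]. For non-uniform adversaries, Batra and Jain [BJ24] obtain EFI pairs from IV-OWSGs without that loss. Their theorem requires negligible success probability given $\Theta(n/\log n)$ copies, where $n$ is the key length.

These results leave room for computation to limit learning in a world without cryptography. Efficient learners might need polynomially more copies than unbounded ones. They might also succeed with probability $0.59$ where the best measurement achieves $0.6$. We therefore ask:

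> *Does every such gap between efficient and optimal learning of mixed states yield cryptography?*

The obvious amplification methods do not answer this question. Supplying more copies may destroy the hardness, and repeating with independent keys drives both success probabilities to zero. The quantum analogue of posterior sampling is the pretty good measurement, which is only guaranteed to achieve the square of the optimal success probability [BK02].

We give a positive answer by implementing nearly optimal measurements when EFI pairs do not exist. This also addresses the request in [CCC+25] for learning algorithms based on the non-existence of EFI pairs. A related result of [CCGJ26] converts multi-copy tests into single-copy tests for two almost orthogonal hypotheses. Hu and Liu [HL26] study optimal discrimination among several states through interactive proofs with short replies. Our hypotheses can be exponentially many and can overlap arbitrarily.

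### 1.1 Problem Definition and Results

Let $\lambda$ be the security parameter. Honest algorithms are uniform and run in quantum polynomial time (QPT). An *efficient* learner or adversary is a polynomial-size quantum circuit with quantum advice, as in [KT24]. This convention applies to both sides of every equivalence. It differs from [CL26], where adversaries are uniform, and we do not claim our results in that model.

A *learning problem* consists of a QPT-samplable distribution $(p_x)$ on keys $x\in\{0,1\}^n$ and a QPT algorithm that prepares a state $\rho_x$ from $x$. A learner receives $\rho_x^{\otimes t}$ and returns a key $y$.

**Definition 1 (AHL [HH24, CL26]).** A learning problem is *hard on average* if there are inverse polynomials $\epsilon$ and $\delta\le1/2$ such that every efficient learner, given any polynomial number of copies, has $\Pr[d_{\rm tr}(\rho_x,\rho_y)\le\epsilon]\le\delta$ for all large $\lambda$.

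To compare learners at a fixed number of copies, we measure accuracy by the trace distance between canonical purifications:
$$\Delta(\rho,\sigma)=\sqrt{1-(\operatorname{tr}\sqrt\rho\sqrt\sigma)^2}.$$
This is within a factor $\sqrt2$ of the purified distance, and $d_{\rm tr}\le\Delta\le\sqrt{2d_{\rm tr}}$.

Let $\mathrm{opt}(t,\epsilon)$ be the supremum of $\Pr[\Delta(\rho_x,\sigma)\le\epsilon]$ over all measurements of $\rho_x^{\otimes t}$ that output a description of a state $\sigma$. This benchmark is computationally unbounded, and $\sigma$ need not belong to the class. Let $\mathrm{opt}(t)$ be the optimal probability of recovering $x$ itself. Put $\Gamma(\gamma)=2^{c_0/\sqrt\gamma}$, where $c_0$ is an absolute constant fixed in Section 3.4.

**Definition 2 (Learning gap).** A learning problem has a *$\gamma$-gap* if, for some polynomial $t$, at least one of the following holds.

- **(Approximate learning)** For some inverse polynomial $\epsilon$, every efficient $t$-copy learner has $\Pr[\Delta(\rho_x,\rho_y)\le\Gamma(\gamma)\epsilon]\le\mathrm{opt}(t,\epsilon)-\gamma$ for all large $\lambda$.
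- **(Exact learning)** Every efficient $t$-copy learner has $\Pr[y=x]\le\mathrm{opt}(t)-\gamma$ for all large $\lambda$.

For constant $\gamma$, the factor $\Gamma(\gamma)$ is a constant, independent of the dimension and of the size of the class. Some such factor is needed. For a class of two states at distance about $2\epsilon$, the benchmark can output their midpoint, while a learner that outputs a key must tell them apart.

**Theorem 1 (Equivalence between learning gaps and IV-OWSGs).** *Let $\gamma=\gamma(\lambda)$ satisfy $(\log\lambda)^{-1/3}\le\gamma\le1/4$ for all large $\lambda$. The following are equivalent.*

1. *Some learning problem has a $\gamma$-gap.*
2. *EFI pairs exist.*
3. *IV-OWSGs exist.*
4. *Some learning problem is hard on average.*

The equivalence of 3 and 4 is the theorem of [CL26], and that of 2 and 3 is the theorem of [BJ24], each in its own adversary model. The new implication is $1\Rightarrow2$. We prove it in the following algorithmic form.

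**Theorem 2 (Nearly optimal learning without EFI pairs).** *Suppose that EFI pairs do not exist. Fix a learning problem, a polynomial $t$, an inverse polynomial $\epsilon$, and $\gamma$ as above. There are efficient $t$-copy learners $\mathcal A,\mathcal A'$ such that, for infinitely many $\lambda$,*
$$\Pr_{y\leftarrow\mathcal A}[\Delta(\rho_x,\rho_y)\le\Gamma(\gamma)\epsilon]>\mathrm{opt}(t,\epsilon)-\gamma,
\qquad
\Pr_{y\leftarrow\mathcal A'}[y=x]>\mathrm{opt}(t)-\gamma .$$

These learners use no more copies than the benchmark. The proof has three steps.

**Gibbs approximations.** Without EFI pairs, every efficiently preparable state is close to $e^{-H}$ for an efficiently implementable $H$. We adapt the min-max treatment of pseudoentropy by Vadhan and Zheng [VZ12], and then extract randomness as in [HILL99, BJ24, CCC+25]. This is the only step that uses the cryptographic hypothesis.

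**Access to the ensemble.** From these Hamiltonians we build isometries that extend canonical purifications. They dilate Petz recovery maps, and the task is a form of the quantum extrapolation of Qian, Raizes and Zhandry [QRZ25]. The Petz algorithm of [GLM+22] has a cost depending on condition numbers, which here can be exponential. We avoid this by treating each spectral scale separately.

**Optimizing the measurement.** The main step turns this access into a nearly optimal learner. We use weighted square-root measurements, which go back to Belavkin and underlie the iterations of [JRF02, RW05]; see [Tys09]. We choose the weights by the Frank–Wolfe method [FW56], applied to a concave objective. Every round multiplies the circuit size, so it is essential that the number of rounds depends only on $\gamma$. A commutator estimate then shows that the output key describes a state near the target.

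### Organization

Section 2 collects the tools we use. Section 3 proves Theorem 2, and Section 4 completes the proof of Theorem 1. Section 5 gives a barrier to inverse-polynomial gaps.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The canonical purification of $\rho$ is $|\sqrt\rho\rangle=\sum_i\sqrt\rho|i\rangle\otimes|i\rangle$. The operator $\operatorname{clip}(Y)$ is obtained from $Y$ by lowering every singular value above $1$ to $1$.

We use three standard inequalities:
$$\|\operatorname{clip}(Y)-U\|_2\le\|Y-U\|_2\quad\text{if }\|U\|\le1,\tag{2.1}$$
$$\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1\quad\text{if }A,B\ge0,\tag{2.2}$$
$$\|[Q,f(W)]\|_2\le\Lambda\|[Q,W]\|_2\quad\text{if }W=W^\dagger\text{ and }f\text{ is }\Lambda\text{-Lipschitz}.\tag{2.3}$$
The first holds because clipping is the projection onto the convex set of contractions. The second is the Powers–Størmer inequality. The third holds entrywise in an eigenbasis of $W$.

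Throughout, $\chi(v)$ equals $1$ for $v\le0$, equals $\cos(\pi v/2)$ on $[0,1]$, and equals $0$ for $v\ge1$. Thus $\sum_{j\ge0}\chi(|v-j|)^2=1$ for all $v\ge0$.

### 2.1 Cryptographic Tools and Definitions

An *EFI pair* [BCQ23] consists of two QPT-preparable states at trace distance $1-\mathrm{negl}(\lambda)$ that efficient adversaries distinguish with only negligible advantage.

An *IV-OWSG* is a learning problem together with a possibly inefficient test $\mathsf{Ver}$. As in [CL26], correctness requires that $\mathsf{Ver}(x,\rho_x)$ accept with probability $1-\mathrm{negl}(\lambda)$ for every key. Security requires that $\mathsf{Ver}(y,\rho_x)$ accept with negligible probability when an efficient adversary produces $y$ from polynomially many copies.

**Theorem 3 (Imbalanced EFI pairs [KT24]; see also [BJ24, Fact 1]).** *Suppose a QPT algorithm maps $(1^\lambda,\ell,b)$ to a state $\xi_{b,\ell}$, and let $\ell^*(\lambda)$ be a polynomially bounded function, not necessarily known to the algorithm. Suppose $\xi_{0,\ell}$ and $\xi_{1,\ell}$ are computationally indistinguishable for $\ell\le\ell^*$ and have trace distance $1-\mathrm{negl}(\lambda)$ for $\ell\ge\ell^*$. Then EFI pairs exist.*

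We also use the decoupling bound [DBWR14]. If $\omega$ is an $M$-qubit state, $U$ is a random Clifford unitary, and $(\cdot)_{[\ell]}$ denotes the marginal on the first $\ell$ qubits, then
$$\mathbb E_U\big\|(U\omega U^\dagger)_{[\ell]}-I/2^\ell\big\|_1\le\sqrt{2^{2\ell-M}\|\omega\|}.\tag{2.4}$$

### 2.2 Quantum Learning Theory

**Theorem 4 (Hypothesis selection [BO21, Theorem 1.5]).** *For any class of at most $2^n$ states, a measurement of $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ copies of an unknown member finds a member within trace distance $\epsilon$ of it, with probability at least $1-\delta$.*

### 2.3 Block Encodings

In Section 3, a *circuit* may contain arbitrary two-qubit gates and reflections $I-2|a\rangle\langle a|$ about arbitrary states. Its size is its number of gates plus its number of qubits. Such circuits can be inverted, conjugated and controlled with constant overhead.

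This model is equivalent to ours up to inverse-polynomial error. One reflection exchanges $|0\rangle|0\cdots0\rangle$ with $|1\rangle|a\rangle$, so a circuit can prepare any advice state. Conversely, a reflection about $|a\rangle$ can be simulated to diamond error $\delta$, in polynomial time, from $O(1/\delta)$ copies of $|a\rangle$ [LMR14, KLL+17].

A possibly rectangular operator $Y$ is *encoded in size $s$* if $Y=(\langle0\cdots0|\otimes I)U(|0\cdots0\rangle\otimes I)$ for a circuit $U$ of size at most $s$.

**Theorem 5 (Block-encoding calculus [GSLW19]).**

1. *Adjoints, complex conjugates, products, tensor products and convex combinations of encoded operators are encoded in size linear in the total size of the ingredients.*
2. *There is a constant $c$ with the following property. Let $\|Y\|\le1$, $\Lambda\ge1$ and $0<\delta<1/2$, and suppose an operator within $(\delta/\Lambda)^c$ of $Y$ is encoded in size $s$. Then an operator within $\delta$ of $\operatorname{clip}(\Lambda Y)$ is encoded in size $\mathrm{poly}(\Lambda/\delta)\,s$. If $Y$ is Hermitian and $f:[-1,1]\to[-1,1]$ is $\Lambda$-Lipschitz, the same holds for $f(Y)$, with a Hermitian approximant.*

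Distances here are in operator norm. Part 2 is singular value transformation, with its robustness bound, applied to the polynomials given by Jackson's theorem. Clipping lets us encode a contraction when we can encode a scaled-down copy of it. Square roots are also covered, since $\sqrt v$ is uniformly within $\delta$ of a $(1/\delta)$-Lipschitz function.

A state is *$s$-Gibbs* if it equals $e^{-H}$ with $H=hY$, where $0\le h\le s$ and $Y$ is Hermitian and encoded in size $s$. Note that $H\ge0$, because $e^{-H}$ has trace one.

## 3 A Learning Gap implies EFI

In this section we prove Theorem 2, following the three steps of Section 1.1.

### 3.1 Gibbs Approximations

A state with no efficient Gibbs approximation is indistinguishable from a state of larger entropy. The extra entropy can be extracted to give an EFI pair.

**Proposition 1.** *Suppose that EFI pairs do not exist. Let $\beta_1,\dots,\beta_q$ be polynomially many states, prepared by a QPT algorithm on input $(1^\lambda,i)$, and let $\zeta$ be an inverse polynomial. There is a polynomial $s$ such that, for infinitely many $\lambda$, every $\beta_i$ has an $s$-Gibbs state $\tau_i$ with $\|\sqrt{\beta_i}-\sqrt{\tau_i}\|_2\le\zeta$.*

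*Proof.* Let $m$ be the total number of qubits, and put $\eta=\zeta^2/2$. Let $\mathcal H_u$ be the convex hull of the operators $\pm uY$, where $Y$ is Hermitian and encoded in size $u$. Using natural logarithms, define
$$v_i(u)=\inf_{H\in\mathcal H_u}D\big(\beta_i\,\big\|\,e^{-H}/\operatorname{tr}e^{-H}\big).$$

First suppose that, for some polynomial $u$, we have $\max_iv_i(u)<\eta$ for infinitely many $\lambda$. Take $H$ witnessing $v_i(u)<\eta$. By the matrix Hoeffding inequality, $H$ is within $\eta/2$ in norm of an average of $O(mu^2/\eta^2)$ operators $\pm uY$. Replacing $H$ by this average changes the relative entropy by at most $\eta$. The logarithm of the partition function has magnitude at most $u+m$, so the resulting state $\tau_i$ is $\mathrm{poly}(\lambda)$-Gibbs. The conclusion follows from
$$\|\sqrt{\beta_i}-\sqrt{\tau_i}\|_2^2\le-2\ln\operatorname{tr}\sqrt{\beta_i}\sqrt{\tau_i}\le D(\beta_i\|\tau_i)\le\zeta^2 .$$

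Otherwise, diagonalization gives a superpolynomial $u(\lambda)$ such that, for every large $\lambda$, some $i$ has $v_i(u)\ge\eta$. We show that this yields an EFI pair. The Gibbs variational principle and Sion's minimax theorem give
$$v_i(u)=\max_\sigma\inf_{H\in\mathcal H_u}\big[S(\sigma)-S(\beta_i)-\operatorname{tr}H(\sigma-\beta_i)\big].$$
A maximizer $\sigma$ therefore satisfies
$$m\ge S(\sigma)-S(\beta_i)\ge\eta+u\,|\operatorname{tr}Y(\sigma-\beta_i)|$$
for every Hermitian $Y$ encoded in size $u$. The acceptance operator of an efficient distinguisher is encoded in polynomial size. Its advantage is thus at most $m/u$ for large $\lambda$, which is negligible.

Let $\hat\beta=\bigotimes_j\beta_j$, and obtain $\hat\sigma$ by replacing the $i$th factor with $\sigma$. Let $S_0$ be the entropy of $\hat\beta$ in bits. The entropy of $\hat\sigma$ is at least $S_0+\eta$ bits. Choose a sufficiently large polynomial $r\ge8\lambda/\eta$. By typicality, after negligible changes in trace norm,
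$$\operatorname{rank}\hat\beta^{\otimes r}\le2^{r(S_0+\eta/4)},\qquad\|\hat\sigma^{\otimes r}\|\le2^{-r(S_0+3\eta/4)}.$$
The two tensor powers are computationally indistinguishable, by a hybrid argument that takes copies of $\sigma$ as advice.

Put $M=rm$. Let $\xi_{0,\ell}$ consist of the description of a random Clifford $U$ and the state $(U\hat\beta^{\otimes r}U^\dagger)_{[\ell]}$. Let $\xi_{1,\ell}$ consist of $U$ and $I/2^\ell$. Values $\ell>M$ are treated as $M$. Both states are QPT-preparable. Set
$$\ell^*=\lfloor(M+r(S_0+\eta/2))/2\rfloor\le M .$$

For $\ell\le\ell^*$, replace $\hat\beta^{\otimes r}$ by $\hat\sigma^{\otimes r}$ and apply (2.4), whose right side is at most $2^{-r\eta/8}$. This shows that $\xi_{0,\ell}$ and $\xi_{1,\ell}$ are indistinguishable. For $\ell\ge\ell^*$ and every $U$, the marginal in $\xi_{0,\ell}$ is negligibly close to a state of rank at most
$$2^{r(S_0+\eta/4)+M-\ell}\le2^{\ell+2-r\eta/4}.$$
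The trace distance is then $1-\mathrm{negl}(\lambda)$. Theorem 3 gives an EFI pair, a contradiction. ∎

### 3.2 Access to the Ensemble

**Proposition 2.** *Suppose that EFI pairs do not exist. Fix finitely many QPT-preparable families of bipartite states and an inverse polynomial $\eta$. There is a polynomial $s$ such that, for infinitely many $\lambda$, each of these states $\beta_{BX}$ has:*

1. *an $s$-Gibbs state $\tau$ with $\|\sqrt\tau-\sqrt{\beta_B}\|_2\le\eta$;*
2. *an isometry $V$, implemented by a circuit of size $s$ acting on $B$ and fresh qubits, with $\big\|(V\otimes I)|\sqrt{\beta_B}\rangle-|\sqrt{\beta_{BX}}\rangle|0\rangle\big\|\le\eta$.*

*Proof.* Apply Proposition 1 to all marginals consisting of $B$ and a prefix of $X$, with an inverse polynomial $\zeta\le\eta$ chosen below. This gives part 1. For part 2 we add the qubits of $X$ one at a time.

**One qubit.** Let $\beta$ be a state on an $m$-qubit register $B$ and one more qubit $Q$. Let $\tau=e^{-H}$ and $\tilde\beta=e^{-H'}$ be the Gibbs approximations of $\beta_B$ and $\beta$. Define
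$$Z(\beta)=(\sqrt\beta\otimes I_{Q'})\big(I_B\otimes(|00\rangle+|11\rangle)_{QQ'}\big).$$
This is $|\sqrt\beta\rangle$ reshaped into a map from $B$ to $BQQ'$. Since $Z(\beta)^\dagger Z(\beta)=\beta_B$, we have $Z(\beta)=V_0\sqrt{\beta_B}$ for an isometry $V_0$. It follows that $\|Z(\tilde\beta)-V_0\sqrt\tau\|_2\le2\zeta$.

Put $J=m+\lambda$. For $0\le j\le J$, define
$$E_j=\chi(H-j),\qquad E_j'=\chi\big(H'-j+2\ln(1/\zeta)\big),\qquad U_j=V_0E_j,$$
$$Y_j=(I-E_j')\,Z(\tilde\beta)\,\tau^{-1/2}E_j,\qquad\tilde U_j=\operatorname{clip}(Y_j).$$
Both Gibbs states have trace one, so $\operatorname{rank}E_j\le e^{j+1}$ and $\operatorname{rank}E'_j\le\zeta^2e^{j+1}$. Also $\|\tau^{-1/2}E_j\|\le e^{(j+1)/2}$. By (2.1),
$$\|\tilde U_j-U_j\|_2\le2\zeta e^{(j+1)/2}+\|(E_j'\otimes I_{Q'})U_j\|_2=O(\zeta e^{j/2}).\tag{3.1}$$

We combine the scales in order of decreasing eigenvalue of $\tau$. Put
$$D_j=(I-U_jU_j^\dagger)^{1/2},\qquad\tilde D_j=(I-\tilde U_j\tilde U_j^\dagger)^{1/2},$$
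$$R_j=\tilde D_0\cdots\tilde D_{j-1}\tilde U_j,\qquad F_j=\chi(|H-j|),\qquad K=\sum_{j=0}^JR_jF_j .$$
The sum $\sum_jR_jR_j^\dagger$ telescopes and is at most $I$. Moreover $\sum_{j\le J}F_j^2=E_J^2\le I$. Hence $K$ is the product of a row contraction and a column contraction, and $\|K\|\le1$.

From $D_jV_0=V_0(I-E_j^2)^{1/2}$ and the definition of $\chi$, we get $D_0\cdots D_{j-1}U_j=V_0F_j$. By (2.2), (3.1) and $\|U_j\|_2^2\le e^{j+1}$,
$$\|\tilde D_j-D_j\|_2^2\le\|\tilde U_j-U_j\|_2\big(\|\tilde U_j\|_2+\|U_j\|_2\big)=O(\zeta e^j).$$
Replacing the factors of $R_j$ one at a time gives $\|R_j-V_0F_j\|_2=O(\sqrt\zeta\,e^{j/2})$. Since $\|F_j\sqrt\tau\|\le e^{-(j-1)/2}$,
$$\|(K-V_0)\sqrt\tau\|_2\le O(J\sqrt\zeta)+\|(I-E_J^2)\sqrt\tau\|_2\le O(J\sqrt\zeta)+\sqrt{2^me^{-J}}.$$
Thus $K\otimes I$ maps $|\sqrt{\beta_B}\rangle$ to $|\sqrt\beta\rangle$ with error $O(J\sqrt\zeta+e^{-\lambda/2})$. This bound does not depend on the sizes of the circuits for $H$ and $H'$.

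The operators $e^{j/2}(I-E'_j)\tilde\beta^{1/2}$ and $e^{-j/2}\tau^{-1/2}E_j$ are functions of $H'$ and $H$ whose magnitudes and Lipschitz constants are $O(1/\zeta)$. Theorem 5 therefore encodes, in turn, the contractions $\tilde U_j$, $\tilde D_j$, $R_j$ and $K$ in polynomial size, to any inverse-polynomial accuracy.

**All qubits.** Compose these contractions over the qubits of $X$. Their errors add. For a small enough inverse polynomial $\zeta$, we obtain an encoded operator that maps $|\sqrt{\beta_B}\rangle$ to within $\eta^2/2$ of $|\sqrt{\beta_{BX}}\rangle$. Let $V$ run its circuit and keep the ancillas. The output is a unit vector whose inner product with $|\sqrt{\beta_{BX}}\rangle|0\rangle$ has real part at least $1-\eta^2/2$. This proves part 2. ∎

### 3.3 Optimizing the Measurement

The next statement is unconditional. In its application, $\omega_x$ will approximate $p_x\rho_x^{\otimes t}$ and $|\psi_x\rangle$ will approximate $|\sqrt{\rho_x}\rangle$.

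**Proposition 3.** *Let $\tau=e^{-H}$ be an $s$-Gibbs state on $B$. Suppose circuits of size $s$ implement isometries $V:B\to XE$ and $|x\rangle\mapsto|x\rangle|\psi_x\rangle$. Put*
$$\Pi_x=|x\rangle\langle x|\otimes I_E,\qquad\omega_x=\sqrt\tau\,V^\dagger\Pi_xV\sqrt\tau .$$
*Let $0<\gamma\le1/4$ and $0<\epsilon\le1$, and let $\mathcal G$ be a set of keys with $\sum_{x\notin\mathcal G}\operatorname{tr}\omega_x\le\gamma^2$. For any POVM $\{M_c\}$ and unit vectors $|u_c\rangle$, let*
$$p=\sum_{x,c:\ d_{\rm tr}(\psi_x,u_c)\le\epsilon}\operatorname{tr}(M_c\omega_x).$$
*Then a circuit of size $\mathrm{poly}(s/\epsilon)\cdot\exp(O(\gamma^{-5/2}\log(1/\gamma)))$ implements a POVM $\{M'_y\}$ with*
$$\sum_{x,y\in\mathcal G:\ d_{\rm tr}(\psi_x,\psi_y)\le r}\operatorname{tr}(M'_y\omega_x)\ge p-O(\gamma),\qquad r=e^{2/\sqrt\gamma}\gamma^{-5/2}\epsilon .$$
*All implied constants are absolute.*

*Proof.* Let $B$ have $m$ qubits, and set
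$$L=\gamma^{-1/2},\quad\kappa=e^{2L},\quad a=\gamma/\kappa,\quad k=\lfloor\gamma/\epsilon^2\rfloor,\quad J=\lceil m+\ln(1/\gamma)\rceil .$$

**Step 1: Spectral windows.** For $j\ge0$, define
$$F_j=\chi(|H/L-j|),\qquad\theta_j=e^{-(j-1)L},\qquad C_j=V\sqrt\tau F_j/\sqrt{\theta_j},$$
and let $P_j$ project onto the support of $F_j$. On this support, the eigenvalues of $\tau$ lie in $[\theta_j/\kappa,\theta_j]$.

We work with block-diagonal operators $Y=\bigoplus_{j=0}^JY_j$. An operator that does not depend on $j$ is repeated in every block, and circuits for block-diagonal operators use $j$ only as a control. Define
$$\nu(Y)=\sum_{j=0}^J\theta_j\operatorname{tr}Y_j,\qquad\langle Y,Y'\rangle=\nu(Y^\dagger Y'),\qquad\|Y\|_\nu^2=\langle Y,Y\rangle .$$
Each eigenvector of $H$ lies in at most two windows. Hence
$$C^\dagger C\le P,\qquad\|C\|_\nu\le1,\qquad a\,\nu(P)\le2a\kappa=2\gamma .\tag{3.2}$$

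Let $|\phi_x\rangle=|\psi_x\rangle^{\otimes k}$, on a register $R$, and put
$$\Phi=\sum_x\Pi_x\otimes|\phi_x\rangle,\qquad A=(C^\dagger\otimes I_R)\Phi,\qquad G=AA^\dagger .$$
Then $0\le G\le I$ and $\nu(G)\le1$. We represent the given measurement by
$$N^*=\sum_cM_c\otimes|u_c\rangle\langle u_c|^{\otimes k}.$$
We claim that the windows preserve its value:
$$\nu(N^*G)\ge p-O(\gamma).\tag{3.3}$$
The estimate is analogous to the IMS localization formula for Schrödinger operators.

Put $\hat G=\sum_xV^\dagger\Pi_xV\otimes|\phi_x\rangle\langle\phi_x|$, so that $\theta_jG_j=F_j\sqrt\tau\hat G\sqrt\tau F_j$. Without windows, the value is
$$\operatorname{tr}(N^*\sqrt\tau\hat G\sqrt\tau)=\sum_{x,c}|\langle u_c|\psi_x\rangle|^{2k}\operatorname{tr}(M_c\omega_x)\ge(1-\epsilon^2)^kp\ge p-\gamma .$$
Let $|\alpha\rangle$ range over an eigenbasis of $H$, with eigenvalues $h_\alpha$. Write $N^*_{\alpha\beta}$ and $\hat G_{\alpha\beta}$ for the corresponding blocks, which act on $R$. Both $N^*$ and $\hat G$ lie between $0$ and $I$ and have partial trace $I_B$. Therefore
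$$\sum_\beta\|N^*_{\alpha\beta}\|_2^2=\langle\alpha|\operatorname{tr}_R[(N^*)^2]|\alpha\rangle\le1,\tag{3.4}$$
and likewise for $\hat G$.

Inserting the windows and summing over all $j\ge0$ lowers the value by
$$\sum_{\alpha,\beta}e^{-(h_\alpha+h_\beta)/2}\big(1-\mathbf f(h_\alpha)\cdot\mathbf f(h_\beta)\big)\operatorname{tr}(N^*_{\beta\alpha}\hat G_{\alpha\beta}),$$
where $\mathbf f(h)=(\chi(|h/L-j|))_{j\ge0}$. This is a unit vector moving at speed $\pi/(2L)$, so $1-\mathbf f(h)\cdot\mathbf f(h')\le\pi^2(h-h')^2/(8L^2)$. Because $v^2/\cosh(v/2)$ is bounded, the coefficient of each trace is $O(L^{-2})(e^{-h_\alpha}+e^{-h_\beta})$. By Cauchy–Schwarz and (3.4), the whole sum is $O(L^{-2})=O(\gamma)$. Dropping the windows $j>J$ costs at most $2^me^{-J}\le\gamma$. This proves (3.3).

**Step 2: A concave objective.** For block-diagonal $N$ on $BR$ with $0\le N\le I$, define
$$W(N)=\sum_{x,y}\langle\phi_y|\phi_x\rangle\,\Pi_xA^\dagger NA\,\Pi_y,\qquad S(N)=C^\dagger W(N)C=\operatorname{tr}_R(GNG).$$
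Equivalently, $W(N)=\bar\Phi^\dagger(A^\dagger NA\otimes I_R)\bar\Phi$, where the bar denotes complex conjugation. Thus $W$ and $S$ are positive linear maps, and their values are products of operators that we can encode. We have
$$0\le W(N)\le I,\qquad\nu(W(N))=\nu(NG)\le1,\qquad\nu\big(\sqrt{S(N)}\big)\le\|W(N)^{1/2}\|_\nu\|C\|_\nu\le1 .$$
Our objective is
$$\Psi(N)=2\nu\Big(\sqrt{S(N)+a^2I}-aI\Big)-\nu(NG).$$
It is concave and takes values in $[-1,2]$. Since $S(N)$ is supported on $P$, (3.2) gives
$$\Psi(N)\le2\nu\big(\sqrt{S(N)}\big)-\nu(NG)\le\Psi(N)+4\gamma .\tag{3.5}$$

To bound $\Psi(N^*)$, let $|i\rangle$ range over a basis of $R$, and put
$$Y=\sum_i|i\rangle\otimes\sqrt{N^*}(I_B\otimes|i\rangle),\qquad Y'=\sum_i|i\rangle\otimes\sqrt{N^*}G(I_B\otimes|i\rangle).$$
Then $Y^\dagger Y=I$, $Y'^\dagger Y'=S(N^*)$ and $\langle Y,Y'\rangle=\nu(N^*G)$. Trace-norm duality in each block gives $\nu(\sqrt{S(N^*)})\ge\nu(N^*G)$. By (3.3) and (3.5), $\Psi(N^*)\ge p-O(\gamma)$. By concavity, the operator $N^\circ=(1-2\gamma)N^*+2\gamma I$ also satisfies
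$$\Psi(N^\circ)\ge p-O(\gamma).\tag{3.6}$$

**Step 3: Frank–Wolfe iteration.** We maintain an exactly encoded operator $N$ with $\gamma I\le N\le I$, starting from $N=I$. Put $\Sigma=S(N)+a^2I$. The gradient of $\Psi$ at $N$ is
$$D=G(\Sigma^{-1/2}\otimes I_R)G-G .$$
It satisfies $\nu(|D|)\le2/a$ and $D\le G^2/a-G$. By the min-max principle, $D_j$ has at most as many positive eigenvalues as $G_j$ has eigenvalues above $a$. The projector onto the positive eigenspaces of $D$ therefore has $\nu$-trace at most $1/a$.

Let $g(v)$ equal $2\gamma$ for $v\le0$, equal $1$ for $v\ge a\gamma$, and be linear in between. The maximum of $\nu(N'D)$ over $2\gamma I\le N'\le I$ is $\nu(D_+)-2\gamma\nu(D_-)$. The choice $g(D)$ falls short only on eigenvalues in $(0,a\gamma)$, so it loses at most $a\gamma\cdot(1/a)=\gamma$.

Use Theorem 5 to encode a Hermitian $N'$ with $\|N'-g(D)\|\le a\gamma$. Encoded operators are contractions, so $\gamma I\le N'\le I$. The approximation loses at most another $2\gamma$. By concavity,
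$$\nu((N'-N)D)\ge\nu((N^\circ-N)D)-3\gamma\ge\Psi(N^\circ)-\Psi(N)-3\gamma .\tag{3.7}$$

The next iterate is $(1-\gamma^2)N+\gamma^2N'$. To bound its progress, put $h(u)=\Psi((1-u)N+uN')$ for $0\le u\le\gamma^2$. Since $N'\le N/\gamma$, the operator $\Sigma_u=S((1-u)N+uN')+a^2I$ satisfies
$$(1-\gamma^2)\Sigma\le\Sigma_u\le(1+\gamma)\Sigma .$$
Operator monotonicity gives $(1-\gamma)\Sigma^{-1/2}\le\Sigma_u^{-1/2}\le(1+\gamma)\Sigma^{-1/2}$. Write
$$q=\nu(\Sigma^{-1/2}S(N)),\qquad q'=\nu(\Sigma^{-1/2}S(N')),\qquad w=\nu((N'-N)G).$$
Then $q\le\nu(\sqrt{S(N)})\le1$, $|w|\le1$, and $h'(0)=q'-q-w=\nu((N'-N)D)$. Consequently
$$h'(u)\ge(1-\gamma)q'-(1+\gamma)q-w\ge(1-\gamma)h'(0)-3\gamma .$$
Integrating and using (3.7), one round changes the deficit $d=\Psi(N^\circ)-\Psi(N)$ to at most
$$\big(1-\gamma^2(1-\gamma)\big)d+O(\gamma^3).$$
After $O(\gamma^{-2}\log(1/\gamma))$ rounds, (3.6) gives
$$\Psi(N)\ge p-O(\gamma).\tag{3.8}$$

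We now bound the size. The operators $C$ and $\Phi$ can be encoded to accuracy $(\gamma/\kappa)^{O(1)}$ in size $s_0=\mathrm{poly}(s/\epsilon)\,2^{O(L)}$. A round uses a constant number of the operations in Theorem 5, with all parameters $\Lambda$ and $1/\delta$ bounded by $\mathrm{poly}(\kappa/\gamma)=2^{O(L)}$. It turns an encoding of size $s'$ into one of size $2^{O(L)}(s'+s_0)$. Each round is analyzed at the operator actually encoded by the previous one, so there is no further error to track. The final size is within the claimed bound.

**Step 4: The measurement.** Let $W=W(N)$ for the final iterate. Put
$$T=f(W),\quad f(v)=\min\{\sqrt v,\,v/a\},\qquad S_T=C^\dagger T^2C,\qquad K=TC(S_T+a^2I)^{-1/2}.$$
The function $f$ is $(1/a)$-Lipschitz, $W-a^2I\le T^2\le W$, and $\|K\|\le1$.

Our circuit encodes the contraction $\sum_{j\le J}|j\rangle\otimes K_jF_j$ to accuracy $\gamma$. It then measures $X$ and outputs the result. This costs no more than another round. The approximation changes the probability of any event by $O(\gamma)$, and we count only outcomes in which the encoding ancillas are zero. For the exact contraction, the pair consisting of key $x$ and output $y$ has probability
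$$\sum_{j\le J}\operatorname{tr}\big(\Pi_yK_jF_j\omega_xF_jK_j^\dagger\big)=\|\Pi_yKC^\dagger\Pi_x\|_\nu^2 .$$

Write $d_{xy}=d_{\rm tr}(\psi_x,\psi_y)$. Let $\mathcal P(Y)$ be the sum of the blocks $\Pi_yY\Pi_x$ with $x,y\in\mathcal G$ and $d_{xy}\le r$. This is an orthogonal projection on operators, and we must bound $\|\mathcal P(KC^\dagger)\|_\nu^2$ from below. Expanding $\|\mathcal P(KC^\dagger-T)\|_\nu^2\ge0$ and using $\|KC^\dagger\|_\nu\le1$ gives
$$\|\mathcal P(KC^\dagger)\|_\nu^2\ge2\operatorname{Re}\langle T,KC^\dagger\rangle-\|T\|_\nu^2-2\|T-\mathcal P(T)\|_\nu .$$
We have $S(N)\le S_T+a^2P\le(\sqrt{S_T}+aP)^2$, and $v/\sqrt{v+a^2}\ge\sqrt v-a$ for $v\ge0$. By (3.2),
$$\langle T,KC^\dagger\rangle=\nu\big(S_T(S_T+a^2I)^{-1/2}\big)\ge\nu(\sqrt{S_T})-2\gamma\ge\nu\big(\sqrt{S(N)}\big)-4\gamma .$$
Also $\|T\|_\nu^2\le\nu(NG)$. With (3.5) and (3.8), these bounds yield
$$\|\mathcal P(KC^\dagger)\|_\nu^2\ge p-O(\gamma)-2\|T-\mathcal P(T)\|_\nu .\tag{3.9}$$

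**Step 5: The output is near the target.** It remains to bound the last term. Let $(z_i(x))_i$ be the real coordinates of $|\psi_x\rangle\langle\psi_x|/\sqrt2$ in an orthonormal basis of Hermitian matrices. Then $d_{xy}^2=\sum_i(z_i(x)-z_i(y))^2$. Put $Q_i=\sum_xz_i(x)\Pi_x$. By (2.3) and the definition of $W$,
$$\begin{aligned}
\sum_{x,y}d_{xy}^2\|\Pi_xT\Pi_y\|_\nu^2
&=\sum_i\|[Q_i,T]\|_\nu^2\le a^{-2}\sum_i\|[Q_i,W]\|_\nu^2\\
&=a^{-2}\sum_{x,y}d_{xy}^2(1-d_{xy}^2)^k\,\|\Pi_xA^\dagger NA\,\Pi_y\|_\nu^2\\
&\le\frac1{a^2(k+1)}\le\frac{\epsilon^2}{a^2\gamma}.
\end{aligned}$$
Here we used $v(1-v)^k\le1/(k+1)$ on $[0,1]$ and $\|A^\dagger NA\|_\nu^2\le\nu(A^\dagger NA)\le1$. Since $r=\epsilon/(a\gamma^{3/2})$, the blocks of $T$ with $d_{xy}>r$ have total squared norm at most $\gamma^2$.

Finally, row $x$ and column $x$ of $T$ each have squared norm
$$\nu(\Pi_xT^2)\le\nu(\Pi_xW)\le\nu(\Pi_xA^\dagger A)\le\operatorname{tr}\omega_x .$$
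The blocks involving a key outside $\mathcal G$ thus contribute at most $2\gamma^2$. Hence $\|T-\mathcal P(T)\|_\nu\le\sqrt3\,\gamma$, and (3.9) completes the proof. ∎

### 3.4 Proof of Theorem 2

We may assume $\epsilon\le1/2$, since otherwise $\Gamma(\gamma)\epsilon\ge1$ and the first claim is trivial. Let $\gamma_0=\gamma/c_1$ for a large absolute constant $c_1$, and let $\eta=\epsilon/\lambda$. Apply Proposition 2 to the two states
$$\sum_xp_x\,\rho_x^{\otimes t}\otimes|x\rangle\langle x|\qquad\text{and}\qquad\sum_xp_x\,|x\rangle\langle x|\otimes\rho_x ,$$
with the first factor of each in the role of $B$. Fix a large $\lambda$ for which its conclusion holds.

The first state gives $\tau$ and $V$. Up to the order of registers, $V\sqrt\tau$ is within $2\eta$ in Hilbert–Schmidt norm of
$$Z=\sum_x\sqrt{p_x\rho_x^{\otimes t}}\otimes|x\rangle|x\rangle|0\rangle .$$
Define $\omega_x$ as in Proposition 3. Since $Z^\dagger\Pi_xZ=p_x\rho_x^{\otimes t}$, Cauchy–Schwarz gives
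$$\sum_x\|\omega_x-p_x\rho_x^{\otimes t}\|_1\le4\eta .\tag{3.10}$$

The second state gives an isometry $V'$ with
$$\sum_xp_x\big\|V'|x\rangle-|x\rangle|\sqrt{\rho_x}\rangle|0\rangle\big\|^2\le\eta^2 .$$
Copy $x$, apply $V'$ to the copy, and XOR the original $x$ into the copied key register. This implements $|x\rangle\mapsto|x\rangle|\psi_x\rangle$, where $|\psi_x\rangle$ has mean squared distance at most $\eta^2$ from $|0\rangle|\sqrt{\rho_x}\rangle|0\rangle$. Let $\mathcal G$ contain the keys for which this distance is at most $\epsilon$. By Markov's inequality and (3.10),
$$\sum_{x\notin\mathcal G}\operatorname{tr}\omega_x\le\eta^2/\epsilon^2+4\eta\le\gamma_0^2 .$$

Take a measurement $\{M_c\}$ with hypotheses $\sigma_c$ that comes within $\eta$ of $\mathrm{opt}(t,\epsilon)$. Finitely many outcomes suffice, because outcomes that succeed for the same set of keys can be merged. Put $|u_c\rangle=|0\rangle|\sqrt{\sigma_c}\rangle|0\rangle$. If $x\in\mathcal G$ and $\Delta(\rho_x,\sigma_c)\le\epsilon$, then $d_{\rm tr}(\psi_x,u_c)\le2\epsilon$. So Proposition 3 applies with parameters $\gamma_0$ and $2\epsilon$, and with $p\ge\mathrm{opt}(t,\epsilon)-O(\gamma_0)$.

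For $x,y\in\mathcal G$ we have $\Delta(\rho_x,\rho_y)\le d_{\rm tr}(\psi_x,\psi_y)+2\epsilon$. By (3.10), the resulting circuit, run on $\rho_x^{\otimes t}$, achieves
$$\Delta(\rho_x,\rho_y)\le\big(2e^{2/\sqrt{\gamma_0}}\gamma_0^{-5/2}+2\big)\epsilon$$
with probability at least $\mathrm{opt}(t,\epsilon)-O(\gamma_0)$. Choose $c_1$ so that this loss is at most $\gamma/2$. Then choose $c_0\ge1$ so that the factor in parentheses is at most $\Gamma(\gamma)$.

The circuit has polynomial size, because
$$\gamma_0^{-5/2}\log(1/\gamma_0)=O\big((\log\lambda)^{5/6}\log\log\lambda\big).$$
Simulating its reflections with advice, to total error $1/\lambda$, gives $\mathcal A$.

For $\mathcal A'$, keep $\tau$ and $V$. Apply Proposition 3 with $|\psi_x\rangle=|x\rangle$, $|u_c\rangle=|c\rangle$, an optimal measurement for recovering $x$, accuracy $1/\lambda$, and $\mathcal G$ equal to the set of all keys. For large $\lambda$ the radius $r$ is less than $1$, so success means $y=x$. ∎

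## 4 EFI implies a Learning Gap

Theorem 2 proves $1\Rightarrow2$ in Theorem 1. We close the cycle with three short arguments. The first two are known [MMWY24, BJ24, CL26], and we include them to check that they hold with quantum advice.

**Proposition 4.** *In Theorem 1, $2\Rightarrow3\Rightarrow4\Rightarrow1$.*

*Proof.* Let $(\xi_0,\xi_1)$ be an EFI pair. Choose $x\in\{0,1\}^\lambda$ uniformly and put $\rho_x=\bigotimes_i\xi_{x_i}$. The verifier applies the optimal binary measurement to each factor and compares the result with the proposed key. It decodes every $x$ correctly except with negligible probability. By a hybrid argument, replacing every factor of every copy with $\xi_0$ changes an efficient adversary's probability of outputting $x$ negligibly. After the replacement, that probability is at most $2^{-\lambda}$. This gives an IV-OWSG.

Now take any IV-OWSG. If $d_{\rm tr}(\rho_x,\rho_y)\le1/2$, correctness for the key $y$ implies that $\mathsf{Ver}(y,\rho_x)$ accepts with probability at least $1/2-\mathrm{negl}(\lambda)$. An efficient learner therefore finds such a $y$ only with negligible probability. The underlying learning problem is hard on average.

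Finally, let a problem be hard on average at accuracy $\epsilon_0$, and put $\epsilon=\epsilon_0/\lambda$. Theorem 4, at trace distance $\epsilon^2/2$, gives a polynomial $t$ with $\mathrm{opt}(t,\epsilon)\ge3/4$. For large $\lambda$ we have $\Gamma(\gamma)\le\lambda$, so $\Delta(\rho_x,\rho_y)\le\Gamma(\gamma)\epsilon$ implies $d_{\rm tr}(\rho_x,\rho_y)\le\epsilon_0$. Efficient learners achieve this with probability at most $1/2\le\mathrm{opt}(t,\epsilon)-\gamma$. The same problem thus has a $\gamma$-gap. ∎

## 5 A Barrier at Inverse-Polynomial Gaps

Theorem 1 does not cover inverse-polynomial $\gamma$. We show that gaps of that size already follow from a complexity assumption that is not known to imply cryptography. The argument combines the correspondence between short replies and state discrimination [HL26] with a theorem of Liu.

**Theorem 6 ([Liu26]).** *Every language in PSPACE has a two-message quantum interactive proof in which the prover's reply has at most logarithmic length and completeness exceeds soundness by an inverse polynomial.*

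We may take the reply to be classical, by having the prover teleport it through EPR pairs supplied with the question.

**Proposition 5.** *Suppose there are a language in PSPACE and a polynomial $q$ such that every efficient algorithm errs on a uniform input $z\in\{0,1\}^\lambda$ with probability at least $1/q$, for all large $\lambda$. Then some learning problem has an inverse-polynomial gap for exact learning with $t=1$.*

*Proof.* Take a proof system from Theorem 6, with $k=\mathrm{poly}(\lambda)$ possible replies and completeness–soundness gap $g$. Let $\mathrm{val}(z)$ be its maximum acceptance probability on input $z$.

A key is a uniform triple $(z,b,w)$, where $b$ is a reply and $w\in\{0,1\}^\lambda$. To prepare its state, generate the verifier's question, set it aside, and finish the verification with reply $b$. On acceptance, output $z$, $w$ and the question register. On rejection, output a fixed orthogonal state.

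Let $\sigma_{z,b}$ be the subnormalized state of the question on acceptance. A prover using the POVM $\{M_b\}$ is accepted with probability $\sum_b\operatorname{tr}(M_b\sigma_{z,b})$. Hence $\mathrm{opt}(1)\ge\mathbb E_z\mathrm{val}(z)/k$.

Conversely, an efficient learner defines an efficient prover, which picks $w$, runs the learner and sends the reply contained in its output. Let $v(z)\le\mathrm{val}(z)$ be this prover's acceptance probability. The rejection state hides $w$, so the learner succeeds with probability at most $\mathbb E_zv(z)/k+2^{-\lambda}$.

Suppose the learner comes within $g/(8kq)$ of $\mathrm{opt}(1)$ for infinitely many $\lambda$. For the large ones, $\mathbb E_z[\mathrm{val}(z)-v(z)]\le g/(4q)$. By Markov's inequality, $v(z)\ge\mathrm{val}(z)-g/2$ outside a $1/(2q)$ fraction of inputs. Estimating $v(z)$ to within $g/5$ by repeated simulation then decides the language with error at most $1/(2q)+\mathrm{negl}(\lambda)$. This contradicts the assumption. ∎

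Extending Theorem 1 to all inverse-polynomial gaps would therefore construct EFI pairs from the average-case hardness of PSPACE. We leave open the range between $(\log\lambda)^{-1/3}$ and inverse polynomials, the best accuracy factor $\Gamma$, and the case of uniform adversaries.
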